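\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On Instability of the Ergodic Theorem: Proofs without Cutting
and Stacking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
V'yugin proved that for every nonnegative, nondecreasing, unbounded
computable function $\sigma$ there is a computable ergodic transformation
of the Cantor space, preserving the uniform measure, whose ergodic averages
diverge at a sequence with randomness deficiency bounded by $\sigma$.
We give a short proof. The transformation is the Bernoulli shift with its
coordinates renumbered, and the observable is the first bit.

We also give a short proof of his companion theorem, in which one computable
non-ergodic transformation serves all such $\sigma$. Our transformation for
that theorem is a two-point extension of the binary adding machine, defined
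outside two points.
\end{abstract}

\section{Introduction}

A binary sequence $\omega$ is Martin-L\"of random for the uniform measure
exactly when its randomness deficiency $n-Km(\omega^n)$ is bounded. Here $Km$
is monotonic complexity and $\omega^n$ is the prefix of length $n$.
Many probability laws remain true when the deficiency grows slowly enough.
Results of this kind for the law of large numbers and the law of the iterated
logarithm go back to Schnorr~\cite{Sch71} and Vovk~\cite{Vov87}.

V'yugin~\cite{Vyu2014} showed that Birkhoff's theorem tolerates some unbounded
growth of the deficiency once a computable ergodic transformation and a
computable observable are fixed. His main result
\cite[Theorem~2]{Vyu2014}, see also~\cite{Vyu2011}, is that no computable
rate of growth is tolerated by all computable ergodic transformations.
The proof builds a transformation by independent cutting and stacking, and
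obtains ergodicity from two lemmas of Shields. It then constructs a bad point
in stages, using the ergodic theorem and Hoeffding's inequality.
A single non-ergodic transformation that defeats all computable rates is
given in \cite[Theorem~3]{Vyu2014}, with an outline of the proof.

We reprove these two results as Theorems~\ref{th-1} and~\ref{th-2}.
The proof of Theorem~\ref{th-1} rests on one observation. Deficiency is
measured along the coordinates in their natural order, but a transformation
may visit them in another order. After a renumbering of coordinates, the
Bernoulli shift brings to the first position only the bits of a very sparse
set. These bits can be prescribed at will, at the cost of one unit of
deficiency each. Besides this, the proof uses only the ergodicity of the
Bernoulli shift.

The ingredients have a history. Planting bits at sparse positions is a
standard way to get a nonrandom sequence of high complexity; see Bienvenu and
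Downey~\cite[Section~3.2]{BiD2009}. The closest predecessor of our construction
is due to G\'acs, Hoyrup and Rojas~\cite[Theorem~3.31]{GHR2011}. They conjugate
the shift by a computable isomorphism so that a given point that is not
Schnorr random becomes atypical. Their isomorphism comes from a technical
strengthening of a result of Schnorr. Since we may choose the point,
a permutation of coordinates is enough.

The result closest to Theorem~\ref{th-2} is that of Franklin and
Towsner~\cite[Theorem~4.2]{FrT14}. By cutting and stacking they obtain, for each
point that is not Martin-L\"of random, a computable measure preserving
transformation with divergent averages at that point. Our proof uses instead
a skew product of the classical type of Furstenberg~\cite{Fur61} and
Veech~\cite{Vee69}. Its parameters come from an enumeration of an undecidable
set, a device applied to ergodic averages by V'yugin~\cite{Vyu97} and
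Avigad~\cite{Avi2012}. None of these results is used in the proofs below.

There are also instability theorems in which the transformation is the
ordinary shift and the measure varies, among them the results on data
compression; see~\cite{Vyu2001} and \cite[Theorems~4 and~5]{Vyu2014}.
We do not reprove those.

\section{Preliminaries}

Let $\Omega$ be the set of infinite binary sequences
$\omega=\omega_1\omega_2\dots$. For a binary string $x$ of length $l(x)$, let
$\Gamma_x\subseteq\Omega$ be the set of its infinite extensions. The uniform
measure is given by $B_{1/2}(\Gamma_x)=2^{-l(x)}$. We write $x\subseteq y$ when
$x$ is a prefix of $y$.

Monotonic complexity is defined from a fixed optimal decoder $\psi$ by
$$
Km(x)=\min\{l(p): x\subseteq\psi(p)\};
$$
see~\cite{LiV97}. The decoder maps strings to finite or infinite sequences.
All we need about it is that $p\subseteq q$ implies $\psi(p)\subseteq\psi(q)$.

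A transformation $T$ of $\Omega$ is computable if an algorithm reading
$\omega$ prints the successive bits of $T\omega$. As in the constructions
of~\cite{Vyu2014}, the output may fail to be infinite on a set of measure zero,
where $T$ is then undefined. The words \emph{measure preserving} and
\emph{ergodic} always refer to $B_{1/2}$. Our observable is the computable
indicator function $f(\omega)=\omega_1$, with ergodic averages
$$
S_n(\omega)=\frac{1}{n}\sum_{k=0}^{n-1}f(T^k\omega).
$$

An \emph{order} is a nonnegative, nondecreasing, unbounded computable function
$\sigma(n)$.\footnote{Nonnegativity is implicit in~\cite{Vyu2014}: the empty
string has complexity $0$, so inequality~(\ref{def-1}) at $n=0$ forces
$\sigma(0)\ge 0$.}
Its values may be real. Given an integer $r$, we can effectively find
arbitrarily large $n$ with $\sigma(n)>r$.

\section{Instability in ergodic theory}

\subsection{Instability results}

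The first theorem contains \cite[Theorem~2]{Vyu2014}. In addition, the
transformation is everywhere defined and the oscillation is the largest
possible.

\begin{theorem}\label{th-1}
For every order $\sigma$ there are a computable ergodic measure preserving
bijection $T:\Omega\to\Omega$ and a sequence $\omega\in\Omega$ such that
\begin{equation}\label{def-1}
Km(\omega^n)\ge n-\sigma(n)\quad\mbox{for all }n,
\end{equation}
while $\liminf_n S_n(\omega)=0$ and $\limsup_n S_n(\omega)=1$.
\end{theorem}

The second theorem contains \cite[Theorem~3]{Vyu2014}. Here $T$ does not
depend on $\sigma$, and it is not ergodic.

\begin{theorem}\label{th-2}
There is a computable measure preserving transformation $T$, defined outside
two points of $\Omega$, with the following property. For every order $\sigma$,
some $\omega\in\Omega$ satisfies~(\ref{def-1}), has all its iterates
$T^k\omega$ defined, and has $\liminf_n S_n(\omega)\le 1/4$ and
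$\limsup_n S_n(\omega)\ge 3/4$.
\end{theorem}

Section~\ref{sec-bits} contains the one lemma that we need.
Theorem~\ref{th-1} is proved in Section~\ref{sec-1} and Theorem~\ref{th-2} in
Section~\ref{sec-2}.

\subsection{Prescribing bits}\label{sec-bits}

The lemma is the usual diagonalization against a semimeasure. The same
semimeasure $Q$ is used in~\cite{Vyu2014}.

\begin{lemma}\label{bits}
Let $A$ be a set of positive integers, and let a bit be prescribed at each
position in $A$. Then some $\omega\in\Omega$ has the prescribed bits and
satisfies
$$
Km(\omega^n)\ge n-|A\cap[1,n]|\quad\mbox{for all }n.
$$
\end{lemma}
{\it Proof}. Put $U_x=\bigcup\{\Gamma_p: x\subseteq\psi(p)\}$ and
$Q(x)=B_{1/2}(U_x)$. Then $2^{-Km(x)}\le Q(x)\le 1$. Since $\psi$ is monotonic,
$U_{x0}$ and $U_{x1}$ are disjoint subsets of $U_x$. Hence
$Q(x0)+Q(x1)\le Q(x)$.

Build $\omega$ from left to right. At a position in $A$, append the prescribed
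bit; this does not increase $Q$. At any other position, append a bit that
minimizes $Q$; this divides $Q$ by at least $2$. Therefore
$$
2^{-Km(\omega^n)}\le Q(\omega^n)\le 2^{-(n-|A\cap[1,n]|)}.\qquad\triangle
$$

\subsection{Proof of Theorem~\ref{th-1}}\label{sec-1}

{\it Construction}. Put $a_0=1$. For $k=1,2,\dots$, compute an integer
$a_k\ge a_{k-1}+2$ with $\sigma(a_k)>k$. The remaining positive integers form an
infinite decidable set; list them in increasing order as
$a_{-1},a_{-2},\dots$. Then $i\mapsto a_i$ is a computable bijection from
$\mathbb{Z}$ onto the positive integers. Define
$$
(T\omega)_{a_i}=\omega_{a_{i+1}},\qquad i\in\mathbb{Z}.
$$
This is a computable bijection of $\Omega$. The renumbering
$\omega\mapsto(\omega_{a_i})_{i\in\mathbb{Z}}$ turns it into the two-sided shift
on independent fair bits, so $T$ is measure preserving and
ergodic.\footnote{We recall the classical argument. Approximate an invariant
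set $V$ within measure $\epsilon$ by a set $W$ depending on finitely many
coordinates. For large $n$ the sets $W$ and $T^{-n}W$ are independent, and both
are within $\epsilon$ of $V$. Hence $|B_{1/2}(V)-B_{1/2}(V)^2|\le 4\epsilon$
for every $\epsilon>0$.}
Moreover,
$$
f(T^k\omega)=\omega_{a_k}\quad\mbox{for all }k\ge 0.
$$

{\it The sequence $\omega$}. Let $A=\{a_1,a_2,\dots\}$. If
$|A\cap[1,n]|=k\ge 1$, then $a_k\le n$, and so $k<\sigma(a_k)\le\sigma(n)$.
Thus $|A\cap[1,n]|\le\sigma(n)$ for all $n$. By Lemma~\ref{bits}, we can
prescribe the bits $\omega_{a_1},\omega_{a_2},\dots$ arbitrarily and still
have~(\ref{def-1}).

For $j\ge 1$ and $j!\le k<(j+1)!$, prescribe $\omega_{a_k}=j\bmod 2$. Then
$S_{(j+1)!}(\omega)$ differs from $j\bmod 2$ by at most $1/(j+1)$. So the lower
limit of the averages is $0$ and the upper limit is $1$. $\triangle$

\subsection{Proof of Theorem~\ref{th-2}}\label{sec-2}

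{\it Construction}. Fix an undecidable recursively enumerable set
$E\subseteq\{4,5,\dots\}$ and a computable enumeration $e_1,e_2,\dots$ of $E$
without repetitions. Note that $\sum_s 2^{-e_s}\le 1/8$.

Write points of $\Omega$ as $bx$, where $b$ is a bit and $x\in\Omega$. Cut $x$
into consecutive blocks of lengths $e_1,e_2,\dots$. Call a block \emph{null} if
all its bits are $0$, and let $z_s(x)$ be the number of null blocks among the
first $s$.

Read $x$ as a binary numeral with the least significant digit first. For
$x\ne 1^\infty$, the sequence $x+1$ is obtained by replacing the prefix $1^j0$
of $x$ by $0^j1$. Put
$$
c(x)=z_s(x+1)-z_s(x),
$$
where $s$ is any number such that the first $s$ blocks cover this prefix.
The value does not depend on the choice of $s$. Define
$$
T(bx)=b'(x+1),\qquad\mbox{where } b'=(b+c(x))\bmod 2.
$$
Then $T$ is computable, and it is defined except at $01^\infty$ and
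$11^\infty$. Up to a null set, the map $x\mapsto x+1$ permutes the intervals
$\Gamma_y$ with $y$ of any given length, so it preserves the measure.
For each $x$ the map $b\mapsto b'$ is a permutation of $\{0,1\}$.
Hence $T$ preserves the measure.\footnote{By the Borel--Cantelli lemma, the
total number $z(x)$ of null blocks is almost surely finite. The function
$(b+z(x))\bmod 2$ is invariant and takes each value with probability $1/2$,
so $T$ is not ergodic.}

{\it Divergence}. We show that the averages at $bx$ oscillate as required
whenever $x$ has infinitely many null blocks. Such an $x$ has infinitely many
zeros, and so does each $x+t$. Hence all the iterates $T^t(bx)$ are defined.

Suppose that block $s$ of $x$ is null. Let $m=e_1+\dots+e_s$, let $u$ be the
integer represented by the first $m$ digits of $x$, and put $N=2^m-u$.
Since $x_m=0$, we have $N>2^{m-1}$. For $0\le t<N$, the sequence $x+t$ agrees
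with $x$ beyond position $m$, and its first $m$ digits represent $u+t$.
The sum of the values of $c$ along the trajectory therefore telescopes:
$$
f(T^t(bx))\equiv b+z_s(x+t)-z_s(x)\pmod 2,\qquad 0\le t<N.
$$
At most $2^m\sum_{i\le s}2^{-e_i}\le 2^m/8<N/4$ strings of length $m$ contain a
null block. So $z_s(x+t)=0$ for more than three quarters of the times $t<N$,
and $S_N(bx)$ is within $1/4$ of $(b-z_s(x))\bmod 2$. As $s$ runs through the
null blocks of $x$, the number $z_s(x)$ takes the values $1,2,3,\dots$ and
$N\to\infty$. Thus the lower limit of the averages is at most $1/4$ and the
upper limit is at least $3/4$.

{\it The sequence $\omega$}. Let $\sigma$ be an order. For every integer $d$
there are infinitely many $s$ with $e_s+d\le\sigma(s)$. Otherwise
$e_s>\sigma(s)-d$ for all $s\ge s_0$. Given $e$, we could then compute
$s\ge s_0$ with $\sigma(s)>e+d$. All terms $e_t$ with $t\ge s$ would exceed $e$,
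so inspecting $e_1,\dots,e_{s-1}$ would decide whether $e\in E$.

We can therefore choose inductively $s_1<s_2<\dots$ with
$$
e_{s_1}+\dots+e_{s_k}\le\sigma(s_k)\quad\mbox{for all }k.
$$
Let $A$ be the set of positions of $bx$ occupied by the blocks
$s_1,s_2,\dots$. If block $s_k$ is the last of these to meet $[1,n]$, then
$s_k\le n$, and so $|A\cap[1,n]|\le\sigma(s_k)\le\sigma(n)$. If none of them
meets $[1,n]$, then $|A\cap[1,n]|=0\le\sigma(n)$.
Apply Lemma~\ref{bits} with zeros prescribed on $A$. The resulting sequence
$\omega=bx$ satisfies~(\ref{def-1}), and $x$ has infinitely many null blocks.
$\triangle$

\begin{thebibliography}{99}

\bibitem{Avi2012}
J.~Avigad. Uncomputably noisy ergodic limits.
{\it Notre Dame J. Formal Logic} 53 (2012). arXiv:1105.0663.

\bibitem{BiD2009}
L.~Bienvenu and R.~Downey. Kolmogorov complexity and Solovay functions.
{\it Proceedings of STACS 2009}. arXiv:0902.1041.

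\bibitem{FrT14}
J.~N.~Y.~Franklin and H.~Towsner. Randomness and non-ergodic systems.
{\it Moscow Math. J.} 14 (2014). arXiv:1206.2682.

\bibitem{Fur61}
H.~Furstenberg. Strict ergodicity and transformation of the torus.
{\it Amer. J. Math.} 83 (1961), 573--601.

\bibitem{GHR2011}
P.~G\'acs, M.~Hoyrup and C.~Rojas. Randomness on computable probability
spaces---a dynamical point of view. {\it Theory Comput. Syst.} 48 (2011).
Numbering as in arXiv:0902.1939.

\bibitem{LiV97}
M.~Li and P.~Vit\'anyi. {\it An Introduction to Kolmogorov Complexity and Its
Applications}, 2nd ed. Springer, 1997.

\bibitem{Sch71}
C.~P.~Schnorr. {\it Zuf\"alligkeit und Wahrscheinlichkeit}.
Lecture Notes in Mathematics 218. Springer, 1971.

\bibitem{Vee69}
W.~A.~Veech. Strict ergodicity in zero dimensional dynamical systems and the
Kronecker--Weyl theorem mod~2.
{\it Trans. Amer. Math. Soc.} 140 (1969), 1--33.

\bibitem{Vov87}
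V.~G.~Vovk. The law of the iterated logarithm for random Kolmogorov, or
chaotic, sequences. {\it Theory Probab. Appl.} 32 (1987), 413--425.

\bibitem{Vyu97}
V.~V.~V'yugin. Effective convergence in probability and an ergodic theorem for
individual random sequences. {\it Theory Probab. Appl.} 42 (1997), 39--50.

\bibitem{Vyu2001}
V.~V.~V'yugin. Nonrobustness property of the individual ergodic theorem.
{\it Probl. Peredachi Inf.} 37:2 (2001), 27--39.

\bibitem{Vyu2011}
V.~V.~V'yugin. On instability of the ergodic limit theorems with respect to
small violations of algorithmic randomness. arXiv:1105.4274, 2011.

\bibitem{Vyu2014}
V.~V.~V'yugin. On stability property of probability laws with respect to small
violations of algorithmic randomness. arXiv:1409.3865, 2014.
Journal version: {\it Theory Comput. Syst.} 58 (2016), 403--423.
Numbering as in the arXiv version.

\end{thebibliography}

\end{document}
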